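# The Critical Margin for Perfect Functional Linear Discrimination from Longitudinal Training Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how widely $c$ classes of curves must be separated by linear projections for an asymptotically perfect classifier to be learnable from discrete observations. The curves lie in a Hölder ball of order $\alpha$, and their distribution is otherwise arbitrary. Each of $n$ training curves is recorded at $m$ uniform random times with Gaussian errors of known variance. The curve to be classified is fully observed. If $m\to\infty$ and $m\le n^\theta$ for some $\theta<\min(1,2\alpha)$, the minimax error tends to zero if and only if the margin is of larger order than
$$m^{-\alpha-2}+\min\Big\{1,\sqrt{\tfrac{\log n}{m}}\Big\}\Big\{\frac{\log(e+m^{-1}\log n)}{\log n}\Big\}^2 .$$
The first term is two powers of $m$ below the error of reconstructing one curve. A one-pass algorithm attains the threshold. We also treat fixed $m$ under moment conditions only. If a linear rule has score differences within $1\pm r$, where $0<r<1$, the smallest limiting error that can be guaranteed is positive and equals $\{r/(1+\sqrt{1-r^2})\}^{m+o(m)}$. For $r=0$, the null-space case of sensible functional LDA, it is zero.

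## 1 Introduction

Many methods for classifying curves compute a few linear projections and compare them with class centroids. Fisher's linear discriminant analysis (LDA), principal components and partial least squares are all used in this way. For functional data such rules can be asymptotically perfect (Delaigle and Hall, 2012). In a longitudinal study, however, each training subject has only a few noisy visits, and its projections cannot be computed. We ask when a perfect rule can still be learned.

Let $X$ be a random function on $[0,1]$ with label $K\in\{1,\dots,c\}$. The training data are the labels $K_i$, the times $t_{ij}$ and the values
$$Y_{ij}=X_i(t_{ij})+\epsilon_{ij},\qquad i\le n,\ j\le m .$$
A *linear rule* $f$ selects the class with the largest score $f_k(X)=\langle\beta_k,X\rangle+b_k$. Every nearest centroid rule based on linear projections has this form. Put $\|f\|^2=\sum_k(\|\beta_k\|^2+b_k^2)$, with the $\mathcal L_2$ norm on functions. The classes are *separated with margin* $\gamma$ if some $f^*$ with $\|f^*\|\le1$ satisfies
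$$f^*_K(X)-f^*_l(X)\ge\gamma\quad\text{for all } l\ne K,\ \text{almost surely}.\tag{1.1}$$

Chen and Jiang (2016, Theorem 4.4) found one situation in which sparse training data suffice. Let $\mathcal S_W$ be the closed span of the eigenfunctions of the within-class covariance. Projections on $\mathcal S_W^\perp$ are constant within each class. When the discriminant directions lie in $\mathcal S_W^\perp$, their sensible functional LDA (sFLDA) classifies a densely observed new curve perfectly in the limit, without any Gaussian assumption. Condition (1.1) allows the projections to vary within classes, and allows unequal covariances. We keep their setting of a discretely observed training sample and a well observed new curve, and we obtain two results.

First, for Hölder curves, Gaussian errors of known variance and $m\le n^\theta$, we find the order of the smallest learnable margin (Theorem 4.1). With enough subjects it is $m^{-\alpha-2}$. By comparison, $m$ noiseless values determine a curve only to order $m^{-\alpha}$, and randomized quadrature determines its integral only to order $m^{-\alpha-1/2}$ (Bakhvalov, 1959). Second, under moment conditions only, we find the exact factor by which a visit reduces the best limiting error when the projections have a given within-class spread (Theorem 4.2). With bounded $m$, no positive spread is compatible with a guarantee of perfect classification.

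Perfect classification has mostly been studied for complete or densely recorded training curves; see Berrendero, Cuevas and Torrecilla (2018), Dai, Müller and Yao (2017), and, under a hard margin, Wakayama and Imaizumi (2021). James and Hastie (2001) and Wu and Liu (2013) proposed classifiers for sparse data. Wang et al. (2021) and Wang, Tian and Cao (2026) gave minimax excess risks on a common grid, where the cost of discretization reflects the error of recovering one curve. Cai and Yuan (2011) and Yan and Yao (2026) described the gain from pooling random visits for means and for linear regression. Those targets depend on two moments only, and Example 2.1 shows that a separating rule does not.

The closest ideas come from other fields. Cesa-Bianchi, Shalev-Shwartz and Shamir (2010) ran the gradient method of Zinkevich (2003) with unbiased estimates built from several noisy copies of an example. Bullins, Hazan and Koren (2016) showed that observing few attributes per example limits the attainable precision. Tian, Kong and Valiant (2017) and Vinayak et al. (2019) showed that a binomial mixing distribution can be learned more accurately than its individual parameters. We also use moment matching with Hermite and Chebyshev polynomials (Cai and Low, 2011; Wu and Yang, 2019) and amplifying polynomials (Buhrman et al., 2007). Our lower bounds use symmetrization (Minsky and Papert, 1969) and additive secret sharing (see Bogdanov et al., 2016). To our knowledge the two theorems are new, as are the two-scale weight (2.4) and the construction in Lemma C.1, which together give the exponent $\alpha+2$.

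Section 2 describes the method and Section 3 its estimation. The main results are in Section 4. Section 5 treats a discretely observed new subject, and Section 6 concludes. The assumptions and all proofs are in the appendices.

## 2 Method

We begin with an example showing why means and covariances are not enough. Write $\delta_z$ for a point mass at $z$.

**Example 2.1.** Let $\phi_1,\phi_2$ be orthonormal and $X=S(Z_1\phi_1+Z_2\phi_2)$. Here $S=\pm1$ is a uniform class label, and $S,Z_1,Z_2$ are independent. Put
$$\nu_+=\tfrac{11}{12}\delta_1+\tfrac1{12}\delta_{21},\qquad \nu_-=\tfrac{25}{36}\delta_{-1}+\tfrac{11}{36}\delta_{11}.$$

- Case (a): $Z_1\sim\nu_+$ and $Z_2\sim\nu_-$.
- Case (b): $Z_1\sim\nu_-$ and $Z_2\sim\nu_+$.

Projection on $\phi_1$ is perfect in case (a), and projection on $\phi_2$ is perfect in case (b). Both laws $\nu_\pm$ have mean $8/3$ and second moment $113/3$, so the two cases have the same class means and covariances. In each case the curves $\pm(\phi_1-\phi_2)$ have total probability $275/432$, but their labels are reversed. Any rule determined by the class means and covariances therefore has error above $31\%$ in one of the cases.

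### 2.1 Weighted Discriminant Updates

Given $(X,K)$, draw a rival class $l\ne K$ uniformly. Let $\mathbf X$ be the element of the parameter space with $(X,1)$ in position $K$, $-(X,1)$ in position $l$, and zero elsewhere. The score difference is
$$v=f_K(X)-f_l(X)=\langle f,\mathbf X\rangle .$$
For two classes, the least squares form of Fisher's rule solves $E\{(1-v)\mathbf X\}=0$. We replace $1-v$ by another weight $\psi$ and move $f$ in the direction $\psi\mathbf X$.

Put $\gamma_0=\gamma/4$ and $x=v-2\gamma_0$. Call $\psi$ *$\varepsilon$-admissible* if, on the possible values of its arguments,
$$\psi\ge0,\qquad \psi\ge1\ \text{ when } x\le-\gamma_0,\qquad x\psi\le\varepsilon\gamma_0\ \text{ when } x>0.\tag{2.1}$$
Such a weight nearly ignores subjects that are already well classified. It must also have an unbiased estimator based on $m$ visits, so we use polynomials.

### 2.2 Special Cases

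Let $T_N$ be the Chebyshev polynomial of degree $N$. For odd $N$ define the polynomials
$$F_N(y)=\frac{T_N(\sqrt y)^2}{N^2y},\qquad A_N(y)=\frac{\int_0^y z^{N-1}(1-z)^{N-1}dz}{\int_0^1z^{N-1}(1-z)^{N-1}dz}.\tag{2.2}$$
Below, $q$, $N$ and $M$ are odd.

*Bounded spread.* If the score differences of some rule lie in $[1-r,1+r]$, we take
$$\psi(v)=T_q\{(1-v)/r\}.\tag{2.3}$$
The choice $q=1$ is Fisher's weight. This weight changes sign and is analyzed separately in Appendix D.

*Few visits.* Interpolating the curve gives an approximation $u$ of $x$. If $|u-x|\le\Delta=M^{-2}$, we take
$$\psi(u,x)=2A_N\Big\{F_M\Big(\frac{u+\Delta}4\Big)\Big\}\,\frac{F_N\{x/(64\Delta)\}}{F_N\{-\gamma_0/(64\Delta)\}}.\tag{2.4}$$
The first factor suppresses subjects with $x\gg\Delta$. Its degree is not limited by $m$, because $u$ depends on finitely many values of the curve. The second factor has degree of order $m$ and resolves distances of order $\Delta/m^2$ at the end of the remaining window. With $\Delta\asymp m^{-\alpha}$, this is $m^{-\alpha-2}$.

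*Many visits.* Here we take
$$\psi(x)=\{1-h(x)\}\frac{F_N\{h(x)\}}{F_N\{-h(\gamma_0)\}},\qquad h(x)=\frac{\int_0^xF_M(z^2/16)\,dz}{\int_0^4F_M(z^2/16)\,dz}.\tag{2.5}$$

## 3 Estimation

Fix one subject, a rival $l$ and the current rule $f$. Put $\beta=\beta_K-\beta_l$ and $b=b_K-b_l$. Divide the visits, by their indices, into three groups of size $p=\lfloor m/3\rfloor$. Throughout, $L=\log n$. Except in Appendix D, $C$ and the constants implied by $\asymp$ depend only on $(\alpha,c,\sigma,\theta)$, and $C$ may change from line to line.

### 3.1 Estimating Powers of $u$

Partition $[0,1]$ into $p$ equal cells. Let $\mathcal D$ be the event that the first group has one time in the middle half of every cell. Its probability is $p!/(2p)^p\ge(2e)^{-p}$.

On $\mathcal D$, interpolate $X$ on each cell by a polynomial through the nodes in $\lceil\alpha\rceil$ consecutive cells that include it. Write the interpolant as $\sum_jX(t_j)\ell_j$, and put
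$$u=\sum_jX(t_j)\langle\beta,\ell_j\rangle+b-2\gamma_0 .$$
Replacing $X(t_j)$ by $Y_j$ gives an observable $\tilde u\sim N(u,s^2)$, where $s^2=\sigma^2\sum_j\langle\beta,\ell_j\rangle^2$ is known.

The nodes are at least $1/(2p)$ apart. Hence each $\ell_j$ is bounded by $C$, and it is supported on at most $2\lceil\alpha\rceil$ neighbouring cells. For curves in the Hölder ball and $\|f\|\le1$, Taylor's theorem and the Cauchy–Schwarz inequality give
$$|u-x|\le C_0m^{-\alpha},\qquad s^2\le C/m.\tag{3.1}$$
We estimate $u^j$ by $H_j=E_\zeta(\tilde u+\mathrm{i}s\zeta)^j$, where $\zeta\sim N(0,1)$. This is a real Hermite polynomial in $\tilde u$. It is unbiased because a standard complex normal variable is rotation invariant.

### 3.2 Estimating Powers of $x$ and the Direction

Given the curve, the variables $\xi_j=\beta(t_j)Y_j+b$ in the second group are independent with mean $v$. For $j\le p$, let $U_j$ be the average of all products of $j$ distinct variables $\xi-2\gamma_0$. It is unbiased for $x^j$.

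The estimated weight $W$ is obtained by expanding $\psi$ in monomials and replacing $u^j$ by $H_j$ and $x^j$ by $U_j$. For (2.4) we set $W=0$ outside $\mathcal D$.

Let $\mathcal V$ be a space of piecewise polynomials, with orthonormal basis $e_1,\dots,e_D$ and orthogonal projection $\Pi$. Let $\tilde X$ be the average of $Y_j\sum_ae_a(t_j)e_a$ over the third group. Then
$$E(\tilde X\mid X)=\Pi X,\qquad E(\|\tilde X\|^2\mid X)\le\|X\|^2+(\|X\|_\infty^2+\sigma^2)D/p.\tag{3.2}$$
Define $\tilde{\mathbf X}$ from $\tilde X$ as $\mathbf X$ was defined from $X$.

### 3.3 Algorithm

**Algorithm 1.** Choose $\psi$, $\mathcal V$, a radius $\rho$ and a step size $\eta$.

1. Set $f^{(1)}=0$.
2. For $i=1,\dots,n$, draw a rival class for subject $i$ and compute $W_i$ and $\tilde{\mathbf X}_i$ at $f^{(i)}$. Let $f^{(i+1)}$ be the projection of $f^{(i)}+\eta W_i\tilde{\mathbf X}_i$ onto the ball $\|f\|\le\rho$.
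3. Return a uniformly chosen member $\hat f$ of $f^{(1)},\dots,f^{(n)}$.

For Theorem 4.1, take $\rho=1$. Choose $\mathcal V$ with $D\le C\gamma^{-1/\alpha}$ so that $\|X-\Pi X\|\le\gamma_0$ on the Hölder ball. Define $\lambda>0$, $\eta$ and $d_*$ by
$$1-6\lambda=\frac{\theta}{\min(1,2\alpha)},\qquad\eta=\{n^{1+\lambda}(1+D/m)\}^{-1/2},\qquad d_*=\frac L{\log(e+L/m)}.$$
Write $[z]$ for the largest odd integer not exceeding $z$. The constants $\kappa,\kappa_1,\kappa_2\in(0,1]$ below are fixed in Appendix B.

- If $m\le\kappa L$, use (2.4) with $N=[p]$ and $M=[\min\{(m^\alpha/C_0)^{1/2},\kappa_1d_*/m\}]$.
- If $m>\kappa L$, use (2.5) with $N=[\kappa_2L]$ and $M=[\{m/(\kappa L)\}^{1/2}]$.

These choices are well defined once $\min(m,L)$ exceeds a constant. Below that constant, any rule satisfies the upper bound of Theorem 4.1.

## 4 Asymptotics

### 4.1 Asymptotically Perfect Discrimination

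Let $\mathcal P(\gamma)$ contain all laws of $(X,K)$ that satisfy the Hölder condition A.3 and (1.1). The minimax error is
$$\mathcal R_{n,m}(\gamma)=\inf_{\hat g}\sup_{P\in\mathcal P(\gamma)}\Pr\{\hat g(X)\ne K\},$$
taken as zero if $\mathcal P(\gamma)$ is empty. The infimum is over all classifiers built from the training data, including nonlinear and randomized ones. The new curve $X$ is fully observed. Define
$$\gamma_{n,m}=m^{-\alpha-2}+\min\{1,(L/m)^{1/2}\}\,d_*^{-2}.\tag{4.1}$$

**Theorem 4.1.** *Under Assumptions A.1–A.4 there is a constant $C$ such that, whenever $\tau=(\gamma/\gamma_{n,m})^{1/2}$ satisfies $0<\tau\le\min(m,L)/C$,*
$$\frac{n-1}{2n}\,e^{-C\tau}\ \le\ \mathcal R_{n,m}(\gamma)\ \le\ Ce^{-\tau/C}.$$
*Algorithm 1 attains the upper bound. Consequently, along any sequence satisfying A.4 with $m\to\infty$,*
$$\mathcal R_{n,m}(\gamma)\to0\quad\text{if and only if}\quad\gamma/\gamma_{n,m}\to\infty,$$
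*and $\liminf\mathcal R_{n,m}(\gamma)\ge1/2$ if $\gamma/\gamma_{n,m}\to0$.*

The last assertions follow from the two bounds because $\mathcal R_{n,m}(\gamma)$ is nonincreasing in $\gamma$. For large $n$ there are three regimes.

| Visits per training curve | Order of $\gamma_{n,m}$ |
|---|---|
| $m\le(L/\log L)^{2/(\alpha+2)}$ | $m^{-\alpha-2}$ |
| $(L/\log L)^{2/(\alpha+2)}<m\le L$ | $L^{-2}\log^2(e+L/m)$ |
| $L<m\le n^\theta$ | $m^{-1/2}L^{-3/2}$ |

In the first regime the obstacle is identification: further subjects, or noiseless measurements, do not remove it. In all three regimes $\gamma_{n,m}=o(m^{-1/2})$ as $m\to\infty$. At such margins, even the two constant curves $\pm\sqrt2\gamma$ cannot be told apart from $m$ noisy visits. A nearly perfect rule can thus be learned although individual training subjects cannot be reliably classified from their own measurements.

### 4.2 A Bounded Number of Visits

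**Corollary 4.1.** *Assume A.1–A.3. There is a constant $C=C(\alpha,c,\sigma)$ such that, for every fixed $m\ge2$ and $0<\gamma\le m^{-\alpha}/C$,*
$$\tfrac12\exp\big(-C\sqrt{\gamma m^{\alpha+2}}\big)\le\lim_{n\to\infty}\mathcal R_{n,m}(\gamma)\le C\exp\big(-\sqrt{\gamma m^{\alpha+2}}/C\big).$$
*For $\gamma\ge Cm^{-\alpha}$ the limit is zero.*

We now drop the Hölder condition and the Gaussian errors. For $0\le r<1$, let $\mathcal Q(r)$ contain the laws satisfying the moment condition A.5 for which some linear rule, of any norm, has
$$|f_K^*(X)-f_l^*(X)-1|\le r\quad\text{for all } l\ne K,\ \text{almost surely}.$$
When all classes occur, $r=0$ says that the projections of the class means on $\mathcal S_W^\perp$ are affinely independent. This is the case of sFLDA with $c-1$ directions in $\mathcal S_W^\perp$. Put
$$\mathcal E_m(r)=\inf_{(\hat g_n)}\ \sup_{P\in\mathcal Q(r)}\ \limsup_{n\to\infty}\Pr\{\hat g_n(X)\ne K\}.$$

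**Theorem 4.2.** *Assume A.1 and A.5. Let $m\ge2$ and $0<r<1$, and let $q$ be the largest odd integer less than $m$. Then*
$$\frac1{256\,m^4\,T_m(1/r)}\le\mathcal E_m(r)\le\frac{2(c-1)r}{(1-r)\,T_q(1/r)}.$$
*Algorithm 1 with the weight (2.3) attains the upper bound without knowledge of the error distribution. In particular, $\mathcal E_m(0)=0<\mathcal E_m(r)$, and*
$$\lim_{m\to\infty}\mathcal E_m(r)^{1/m}=\frac r{1+\sqrt{1-r^2}}.$$

The lower bound concerns guarantees over $\mathcal Q(r)$. It does not say that every population in that class is hard.

## 5 Classifying a Discretely Observed Subject

Suppose the new curve is recorded at $m_0$ times according to A.1. Replace each $\langle\hat\beta_k,X\rangle$ by the average of $\hat\beta_k(t_j)Y_j$. In the setting of Theorem 4.1, the resulting score differences are unbiased with variance at most $C/m_0$. Appendix B proves the stronger bound
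$$\Pr\Big\{\min_{l\ne K}\big(\hat f_K(X)-\hat f_l(X)\big)\le\gamma_0\Big\}\le Ce^{-\tau/C}.\tag{5.1}$$
By Chebyshev's inequality, the error is at most $Ce^{-\tau/C}+C/(m_0\gamma^2)$. The threshold is therefore unchanged if $m_0\gamma_{n,m}^2$ stays bounded away from zero.

## 6 Conclusions

We have found the margin at which perfect linear discrimination becomes learnable from longitudinal training data, with no model for the curves beyond a Hölder bound. Rules based on means and covariances can fail on perfectly separated classes. Polynomial weights of higher degree reach the optimal threshold.

Theorem 4.1 assumes exact separation, uniform visit times and a well observed new curve. Its algorithm uses $\alpha$, $\sigma$ and a lower bound on the margin. Overlapping classes and denser training designs are not covered. The threshold improves only logarithmically with $n$, and the lower bound shows that no method avoids this. We have not studied the numerical performance of the algorithm.

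## Appendix A: Assumptions

- **A.1** The pairs $(X_i,K_i)$ and the new pair $(X,K)$ are i.i.d., with continuous paths and unrestricted class probabilities. The times are i.i.d. uniform on $[0,1]$. The errors are i.i.d. with mean zero and variance $\sigma^2<\infty$. Subjects, times and errors are mutually independent.
- **A.2** The errors are normal, and $\sigma>0$ is known.
- **A.3** For a fixed $\alpha>0$, almost surely $X$ and its derivatives up to order $\lceil\alpha\rceil-1$ are bounded by one. The last of these is Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant one.
- **A.4** $n\ge3$ and $2\le m\le n^\theta$, for a fixed $0<\theta<\min(1,2\alpha)$.
- **A.5** $E\|X\|_\infty^{2m}<\infty$.

## Appendix B: The Upper Bound in Theorem 4.1

### B.1 Reduction to the Weight

**Lemma B.1.** *Let $f^\circ$ have slopes in $\mathcal V$ and $\|f^\circ\|\le\rho$. Let $v_i$ and $v_i^\circ$ be the score differences of $f^{(i)}$ and $f^\circ$ at step $i$. If $E\{W_i^2(\|\tilde X_i\|^2+1)\}\le B$ for all $i$, then*
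$$\frac1n\sum_{i=1}^nE\{W_i(v_i^\circ-v_i)\}\le\frac{\rho^2}{2\eta n}+\eta B .$$

*Proof.* Projection onto the ball does not increase the distance to $f^\circ$. Hence
$$\|f^{(i+1)}-f^\circ\|^2\le\|f^{(i)}-f^\circ\|^2-2\eta W_i\langle f^\circ-f^{(i)},\tilde{\mathbf X}_i\rangle+2\eta^2W_i^2(\|\tilde X_i\|^2+1).$$
Given the past, the curve, its label and the rival, $W_i$ and $\tilde X_i$ are independent. The inner product has conditional mean $v_i^\circ-v_i$, since all slopes lie in $\mathcal V$. Take expectations and sum over $i$. ∎

Under A.3, $|v|\le2$ for $\|f\|\le1$. We may thus assume $\gamma\le2$, so that $x\in[-3,2]$. By enlarging $C$ we may also assume that $\tau\ge1$ and that $\min(m,L)$ is large.

Obtain $f^\circ$ by applying $\Pi$ to the slopes of $f^*$. Then $v^\circ\ge\gamma-\sqrt2\gamma_0\ge2\gamma_0$. An $\varepsilon$-admissible weight therefore satisfies
$$\psi\cdot(v^\circ-v)\ge-x\psi\ge\gamma_0\{1(v\le\gamma_0)-\varepsilon\}.$$
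Put $\pi=\Pr(\mathcal D)$ for (2.4) and $\pi=1$ for (2.5). Conditionally also on the first group of times, $W$ has mean $\psi1_{\mathcal D}$ or $\psi$, respectively. The event $\mathcal D$ is independent of $v$, and $f^{(i)}$ is independent of subject $i$.

Suppose the conditional second moment of $W$ is at most $n^\lambda$. Lemma B.1, (3.2) and a union bound over rivals then bound the left side of (5.1) by
$$(c-1)\Big[\varepsilon+\frac C{\pi\gamma}\{n^{\lambda-1}(1+D/m)\}^{1/2}\Big].\tag{B.1}$$
Since $\gamma\ge\gamma_{n,m}\ge m^{-1/2}L^{-2}$,
$$\gamma^{-2}(1+D/m)\le CL^C(m+m^{1/(2\alpha)})\le CL^Cn^{1-6\lambda}.$$
If also $\pi\ge n^{-\lambda}$, the second term in (B.1) is at most $Cn^{-\lambda}\le Ce^{-\lambda\tau}$. It remains to verify
$$\varepsilon\le Ce^{-\tau/C},\qquad EW^2\le n^\lambda,\qquad\pi\ge n^{-\lambda},\tag{B.2}$$
where moments of $W$ are conditional from now on.

### B.2 Polynomial Facts

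For odd $N$, $F_N$ is the square of a real polynomial whose zeros are all positive. It has degree $N-1$, and
$$F_N(\sin^2\vartheta)=\Big(\frac1N\sum_{|j|<N/2}\cos2j\vartheta\Big)^2,\qquad F_N(-\sinh^2\vartheta)=\Big(\frac1N\sum_{|j|<N/2}\cosh2j\vartheta\Big)^2=\frac{\sinh^2N\vartheta}{N^2\sinh^2\vartheta}.$$
These identities and the inequality $\cos2j\vartheta\ge1-2j^2\sin^2\vartheta$ give the following.

- **(F1)** $F_N(y)\le\min\{1,1/(N^2y)\}$ on $(0,1]$, and $F_N\ge1/2$ on $(-\infty,N^{-2}]$.
- **(F2)** $F_N$ is nonincreasing and at least one on $(-\infty,0]$.
- **(F3)** For complex $z$, $|F_N(z)|\le F_N(-|z|)\le e^{2N\sqrt{|z|}}$.
- **(F4)** For $y\ge0$ and $0<y_0\le1$,
$$\frac{yF_N(y)}{F_N(-y_0)}\le\frac{y_0\,T_N(\sqrt y)^2}{\sinh^2(N\sqrt{y_0}/2)}.$$
Here $T_N(\sqrt y)^2$ is at most $1$ for $y\le1$, and at most $(4y)^N$ for $y\ge1$.

The polynomial $A_N$ is nondecreasing on $\mathbb R$, with $A_N(0)=0$ and $A_N(1/2)=1/2$. For $y\in[0,1]$,
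$$A_N(y)=\Pr\{\mathrm{Bin}(2N-1,y)\ge N\}\le\min\{1,(4y)^N\}.$$

### B.3 The Case $m\le\kappa L$

By (3.1) and the choice of $M$, $|u-x|\le\Delta\le1$. Put $w=F_M\{(u+\Delta)/4\}$, $y=x/(64\Delta)$ and $y_0=\gamma_0/(64\Delta)$. Since $w\ge0$, we have $\psi\ge0$.

*Admissibility.* If $x\le-\gamma_0$, then $(u+\Delta)/4\le M^{-2}$. Thus $w\ge1/2$ by (F1), and $\psi\ge1$ by (F2).

If $x>0$, then $x/4\le(u+\Delta)/4\le1$. By (F1), $w\le\min\{1,1/(16y)\}$. It follows that $A_N(w)T_N(\sqrt y)^2\le1$.

We have $N\asymp m$ and $\Delta/m^2\asymp\gamma_{n,m}$, so $N\sqrt{y_0}\asymp\tau$. In particular, $y_0\le1$ when $\tau\le m/C$. For $x>0$, (F4) now gives
$$x\psi\le\frac{2\gamma_0}{\sinh^2(N\sqrt{y_0}/2)}\le C\gamma_0e^{-\tau/C}.$$

*Second moment.* The weight has degree at most $d=2NM$ in $u$, and degree $N-1\le p$ in $x$. For complex $z$, $|A_N(z)|\le C^N(1+|z|)^{2N}$. Together with (F2) and (F3), this gives $|\psi|\le e^{Cd}$ for complex $|u|,|x|\le1$. By Cauchy's estimates, the absolute values of the coefficients of $\psi$ sum to at most $e^{Cd}$.

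For independent standard normal variables $\zeta',\zeta$, we have $E|\zeta'+\mathrm i\zeta|^{2j}=2^jj!$. Since $|u|\le4$, Jensen's inequality and (3.1) yield
$$EH_j^2\le E|u+s(\zeta'+\mathrm i\zeta)|^{2j}\le\{C(1+j/m)\}^j .$$
Also $EU_j^2\le C^j$, because $E\xi^2\le C$. The two groups of visits are conditionally independent, so
$$EW^2\le\exp\{C_1d\log(e+d/m)\},$$
where $C_1$ does not depend on $\kappa$ or $\kappa_1$. Since $d\le\kappa_1d_*\le L$, the right side is at most $e^{C_1\kappa_1L}$.

Take $\kappa_1=\min(1,\lambda/C_1)$. Then take $\kappa$ so small that $m\le\kappa L$ implies both $\kappa_1d_*/m\ge1$ and $(2e)^{-p}\ge n^{-\lambda}$. This proves (B.2).

### B.4 The Case $m>\kappa L$

*Admissibility.* By (F1), the denominator of $h$ lies in $[2/M,8/M]$. The polynomial $h$ is odd and nondecreasing, and $|h|\le1$ on $[-4,4]$. For $0<x\le4$, (F1) gives
$$\frac{\min(Mx,4)}{16}\le h(x)\le\frac{Mx}2,\qquad1-h(x)\le\frac8{Mx}.$$
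Hence $x\{1-h(x)\}\le32h(x)/M$.

The first two requirements in (2.1) follow from $|h|\le1$ and (F2). For $x>0$, (F4) gives
$$x\psi(x)\le\frac{32\,h(\gamma_0)/M}{\sinh^2\{N\sqrt{h(\gamma_0)}/2\}}\le\frac{16\gamma_0}{\sinh^2\{N\sqrt{h(\gamma_0)}/2\}}.$$
In this case $\gamma_{n,m}\asymp m^{-1/2}L^{-3/2}\asymp1/(N^2M)$. Thus $N^2h(\gamma_0)\asymp\min(\tau^2,L^2)=\tau^2$, and $\varepsilon\le Ce^{-\tau/C}$.

*Second moment.* The degree of $\psi$ is at most $d=2NM\le2\kappa_2(mL/\kappa)^{1/2}$, which is at most $p$ for small $\kappa_2$. By (F3), $|\psi|\le2e^{2N}$ on $[-4,4]$. Bernstein's bound on the growth of a polynomial gives, for complex $z$,
$$|\psi(z)|\le2e^{2N}\exp\{d\,|\mathrm{Im}\arccos(z/4)|\}.$$
For $x\in[-3,3]$ we have $|\mathrm{Im}\arccos(z/4)|\le C|z-x|$. Indeed, $\arccos$ is analytic near $[-3/4,3/4]$, is real on that interval, and grows logarithmically. Cauchy's estimate on the circle of radius $j/d$ about $x$ now yields
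$$|\psi^{(j)}(x)|/j!\le2e^{2N}(Cd/j)^j,\qquad j\ge1.$$

Let $U_j^0$ be the average of all products of $j$ distinct centred variables $\xi-v$. Then
$$W=\sum_j\frac{\psi^{(j)}(x)}{j!}U_j^0 .$$
To see this, note that both sides are symmetric, are affine in each $\xi$, and agree when all the $\xi$ are equal. The terms are orthogonal, and $E(U_j^0)^2\le C^j/\binom pj\le(Cj/p)^j$. Therefore
$$EW^2\le4e^{4N}\Big\{1+\sum_{j\ge1}\Big(\frac{Cd^2}{pj}\Big)^j\Big\}\le4\exp(4N+Cd^2/p).$$
The exponent is at most $(4\kappa_2+C\kappa_2^2/\kappa)L$, so a small $\kappa_2$ gives (B.2). This proves (5.1) and the upper bound. ∎

### B.5 Proof of Corollary 4.1

The limit exists because the minimax error is nonincreasing in $n$. For fixed $m$, $\gamma_{n,m}\ge m^{-\alpha-2}$ and $\gamma_{n,m}\to m^{-\alpha-2}$. The two bounds thus follow from Theorem 4.1.

Now let $Cm^{-\alpha}\le\gamma\le2$ with $C$ large. Then $m$ is large enough for Section 3.1, and $|u-x|\le\gamma_0/4$. Fix $\varepsilon>0$. By the Weierstrass theorem there is a polynomial $\psi(u)$ that is nonnegative on $[-4,4]$, at least one on $[-4,-3\gamma_0/4]$, and at most $\varepsilon\gamma_0/2$ on $[-\gamma_0/4,4]$. It is $\varepsilon$-admissible. Neither $\Pr(\mathcal D)$ nor the bound on $EW^2$ depends on $n$. By (B.1), the limit is at most $(c-1)\varepsilon$. ∎

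## Appendix C: The Lower Bound in Theorem 4.1

We use only classes 1 and 2, with equal probabilities, coded by $S=1$ and $S=-1$.

### C.1 Concealing an Average

The next lemma lets a real number be the exact average of $O(m)$ bounded coordinates, while the law of any $m$ of them depends on it only polynomially.

**Lemma C.1.** *Let $Q=4m+2$. For each $z\in[-1,1]$ there is a random vector $V\in[-3,5]^Q$ whose coordinates have average $z$ almost surely. For every $j\le m$, the expectation of any bounded measurable function of $j$ given coordinates is a polynomial in $z$ of degree at most $j$.*

*Proof.* Put $\Sigma=Q(3+z)/4\in[Q/2,Q]$. Let $G_1,\dots,G_{2m}$ be independent and uniform on $[0,1)$. Let $G_{2m+1}$ be the fractional part of $\Sigma-\sum_{i\le2m}G_i$, and set $G_i=0$ for $i>2m+1$. Any $2m$ of the first $2m+1$ variables are independent and uniform. Hence the joint law of any $2m$ of the $G_i$ is free of $z$.

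The number $J=\Sigma-\sum_iG_i$ is an integer in $[0,Q]$. Given $G$, choose $I\in\{0,1\}^Q$ uniformly among the vectors with $J$ ones. Put $V_i=4(G_i+I_i)-3$. These coordinates lie in $[-3,5]$ and have average $z$.

Given $G$, a specified pattern with $k$ ones on $j$ coordinates of $I$ has probability
$$(J)_k(Q-J)_{j-k}/(Q)_j,$$
where $(\cdot)_k$ is the falling factorial. This is a polynomial of degree $j$ in $\Sigma-\sum_iG_i$. Expand it in monomials. The expectation in the lemma becomes a polynomial in $\Sigma$ of degree at most $j$. Each coefficient is a sum of expectations involving at most $2j\le2m$ of the $G_i$, and is therefore free of $z$. ∎

Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=1$. Divide $[0,1]$ into $R$ equal blocks of $Q$ cells each. For $z\in[-1,1]^R$, concatenate independent vectors from Lemma C.1 with averages $z_1,\dots,z_R$, and put
$$\Xi_z(t)=\sum_{i=1}^{RQ}V_i\,\varphi(RQt-i+1).$$
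The integral of $\Xi_z$ over block $k$ is $z_k/R$.

Any $m$ times meet at most $m$ cells. By the lemma and independence between blocks, the law of the values at those times is polynomial in $z$, of total degree at most $m$. We obtain the following principle.

**(M)** *If $Z$ and $Z'$ have the same moments up to total degree $m$, then $\Xi_Z$ and $\Xi_{Z'}$ have the same law at every set of $m$ times.*

### C.2 Two Populations

**Lemma C.2.** *For an integer $d\ge1$ and $0<g\le1/2$, there are probability laws $\nu_+$ on $[g,1]$ and $\nu_-$ on $[-1,1]$ with the same first $d$ moments, such that $\nu_+\{g\}$ and $\nu_-\{-g\}$ are at least $e^{-4d\sqrt g}$.*

*Proof.* Let $g=z_0<\dots<z_d=1$ be the Chebyshev extremal points of $[g,1]$. Let $w_j$ be the value at $-g$ of the $j$th Lagrange basis polynomial. The $w_j$ alternate in sign and sum to one, and $w_0\ge1$. Therefore
$$\Lambda=\sum_j|w_j|=T_d\{1+4g/(1-g)\}\le e^{4d\sqrt g}.$$
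The measures $\sum_jw_j^+\delta_{z_j}$ and $\delta_{-g}+\sum_jw_j^-\delta_{z_j}$ agree on polynomials of degree at most $d$. Both have mass $(\Lambda+1)/2\le\Lambda$. Normalize them. ∎

Let $Z$ be independent of $S$, with law $\nu_+\otimes\nu_-$ in population $P_1$ and law $\nu_-\otimes\nu_+$ in population $P_2$. We generate $X$ from $SZ$ in one of two ways, according to which term in (4.1) is larger.

*First term.* Take $R=2$, $d=m$, $a=m^{-\alpha}/C$ and $X=a\,\Xi_{SZ}$. The bumps have disjoint supports of width at most $1/(2Q)$, and A.3 holds for large $C$. By (M), the training data have the same law under $P_1$ and $P_2$. This holds for every $n$ and every error distribution.

*Second term.* Take $d=\lceil C_2d_*\rceil$, $a=\min\{1,(L/m)^{1/2}\}/C$ and
$$X(t)=aS\{Z_1\varphi(2t)+Z_2\varphi(2t-1)\}.$$
Again A.3 holds. Given $S$ and the times, the data of one subject reduce by sufficiency to two variables. Given $Z$, they are independent with laws $N(\omega_kZ_k,1)$, where $\omega_k^2\le\mu=\min(m,L)$ for large $C$.

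The density of $N(\omega z,1)$ relative to $N(0,1)$ is $\sum_j(\omega z)^j\mathrm{He}_j/j!$. The Hermite polynomials $\mathrm{He}_j$ are orthogonal with squared norms $j!$. By the Cauchy–Schwarz inequality, the mixtures over $\nu_+$ and $\nu_-$ are within total variation distance
$$\Big(\sum_{j>d}\mu^j/j!\Big)^{1/2}.$$
Put $y=L/m$. Then $d_*/\mu=\max(1,y)/\log(e+y)\ge(e+y)^{1/2}/C$. For large $C_2$ it follows that $e\mu/d\le(e+y)^{-1/2}$, and
$$\sum_{j>d}\frac{\mu^j}{j!}\le\sum_{j>d}(e+y)^{-j/2}\le2e^{-C_2L/2}\le\frac1{4n^4}.$$
Summing over the two variables and the $n$ subjects, the two training laws are within distance $1/n$.

*Conclusion.* In either construction set $g=2\gamma/a$. We have $\gamma_{n,m}\le Ca/d^2$ and $d\ge\min(m,L)$. Hence $d\sqrt g\le C\tau$, and $g\le1/2$ in the stated range of $\tau$.

Under $P_k$, let $f_1^*(X)$ be the integral of $X$ over the $k$th half of $[0,1]$. Put $f_2^*=-f_1^*$, and $f_l^*=0$ for $l>2$. Then $\|f^*\|=1$ and $f_K^*(X)=aZ_k/2\ge\gamma$. Thus $P_k\in\mathcal P(\gamma)$.

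Consider the event $Z=(g,-g)$ under $P_1$ and the event $Z=(-g,g)$ under $P_2$. Each has probability at least $e^{-8d\sqrt g}$. The conditional laws of $(X,S)$ on these events differ only by reversal of the label. The two conditional errors of any fixed classifier therefore sum to at least one.

The two fitted classifiers can be coupled to coincide with probability at least $1-1/n$. Their errors under $P_1$ and $P_2$ thus sum to at least $(1-1/n)e^{-8d\sqrt g}$. This proves the lower bound. ∎

## Appendix D: Proof of Theorem 4.2

Write $\mathcal I=[1-r,1+r]$.

### D.1 Upper Bound

Use the first $q$ visits to estimate (2.3), replacing $v^j$ by $\xi_1\cdots\xi_j$. Use the last visit for $\tilde X$. Take $\rho=L$ and $\eta=n^{-1/2}$, and let $\mathcal V$ consist of the step functions on $\lceil L\rceil$ equal cells.

Fix $P\in\mathcal Q(r)$, and obtain $f^\circ$ by applying $\Pi$ to the slopes of $f^*$. For large $n$, $\|f^\circ\|\le\rho$. By A.5 and (3.2) with $p=1$, Lemma B.1 applies with $B=O(L^{2q+1})$. Its right side tends to zero.

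Put $\Lambda=(1-r)T_q(1/r)$ and
$$\Phi(w)=\inf_{v\in\mathbb R}\{\psi(v)(w-v)-\Lambda1(v\le0)\}.$$
Since $q$ is odd, $\psi$ is positive to the left of $\mathcal I$ and negative to its right. It is bounded by one in absolute value on $\mathcal I$, and it is at least $T_q(1/r)$ on $(-\infty,0]$. Hence $\Phi\ge-2r$ on $\mathcal I$.

For general $w$, the product $\psi(v)(w-v)$ is negative only if $|v-1|\le\max(r,|w-1|)$. Thus $|\Phi(w)|=O(1+|w|^{q+1})$. Being finite and concave, $\Phi$ is continuous.

As $n\to\infty$, $v^\circ$ converges to the score difference of $f^*$, which lies in $\mathcal I$. It is dominated by a constant multiple of $1+\|X\|$. So $\liminf E\Phi(v^\circ)\ge-2r$. Since
$$E\{W_i(v_i^\circ-v_i)\}\ge\Lambda\Pr(v_i\le0)+E\Phi(v^\circ),$$
Lemma B.1 gives $\limsup n^{-1}\sum_i\Pr(v_i\le0)\le2r/\Lambda$. A union bound over rivals completes the proof.

### D.2 Lower Bound

We construct many populations with the same training law. For $\omega=(s,s',y,w)\in[0,1]^2\times\mathbb R^2$, put
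$$\nu_\omega=s\delta_1+(1-s)\{s'\delta_w+(1-s')\delta_y\}.$$
Let $\mathcal G$ be the linear span of the functions $\omega\mapsto\prod_j\int z^{k_j}d\nu_\omega$ with $\sum_jk_j\le m$. It is a finite-dimensional space of polynomials that contains the constants. When $s'=0$, each member is free of $w$ and has degree at most $m$ in each of $s$ and $y$.

*An extrapolation bound.* Let $y_0,\dots,y_m$ be the Chebyshev extremal points of $\mathcal I$. Let $a_j$ be the values at zero of the Lagrange basis polynomials, so that $\sum_j|a_j|=T:=T_m(1/r)$.

Let $\mu$ be the equal mixture of two laws on $[0,1]^2\times\mathcal I^2$. The first is uniform. Under the second, $s$ is uniform, $s'=0$, $w=1$, and independently $y=y_j$ with probability $|a_j|/T$. Then $\|G\|_*=\int|G|\,s\,d\mu$ is a norm on $\mathcal G$.

Markov's inequality states that $\|H'\|_\infty\le2m^2\|H\|_\infty$ on $[0,1]$ for every polynomial $H$ of degree at most $m$. Thus $|H|\ge\|H\|_\infty/2$ on an interval of length $1/(4m^2)$, and $|H(0)|\le64m^4\int_0^1|H(s)|s\,ds$. For $G\in\mathcal G$ it follows that
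$$|G(0,0,0,-1)|\le\sum_j|a_j|\,|G(0,0,y_j,1)|\le128m^4T\|G\|_* .$$

Fix $0<\varepsilon<1/(128m^4T)$. On a finite-dimensional space of polynomials, the norm of evaluation at $\omega$ is continuous in $\omega$. So for some $s_0\in(0,1/2)$, the point $\omega_0=(s_0,s_0/(1-s_0),0,-1)$ satisfies $\varepsilon|G(\omega_0)|\le\|G\|_*$ for all $G\in\mathcal G$. By the Hahn–Banach theorem there is a measurable $\chi$ with $|\chi|\le1$ and
$$\varepsilon G(\omega_0)=\int G\chi s\,d\mu,\qquad G\in\mathcal G.\tag{D.1}$$
Note that $\nu_{\omega_0}=s_0\delta_1+s_0\delta_{-1}+(1-2s_0)\delta_0$ is symmetric.

*The populations.* For $k\le R$, let $\nu_\omega^{(k)}$ be the product law on $\mathbb R^R$ with $k$th factor $\delta_1$ and all other factors $\nu_\omega$. Define
$$\Gamma_k=\int\{\nu_\omega^{\otimes R}-s\chi(\omega)\nu_\omega^{(k)}\}\,d\mu(\omega)+\varepsilon\nu_{\omega_0}^{(k)}.$$
The integrand is a nonnegative measure because $\nu_\omega\ge s\delta_1$. The moments of $\nu_\omega^{(k)}$ of total degree at most $m$ belong to $\mathcal G$. By (D.1), every $\Gamma_k$ therefore has the same mass and the same moments up to degree $m$ as $\int\nu_\omega^{\otimes R}d\mu$. Under $\Gamma_k$, the $k$th coordinate lies in $\mathcal I$.

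Define $P_k$ by taking $Z\sim\Gamma_k$ independent of $S$, and $X=\Xi_{SZ/2}$. Let $f_1^*(X)$ be $R$ times the integral of $X$ over block $k$. Put $f_2^*=-f_1^*$, and $f_l^*=-1/2$ for $l>2$. The score differences are $Z_k$ or $(Z_k+1)/2$, so $P_k\in\mathcal Q(r)$. By (M), all $R$ populations give the same training law.

*The error.* The average of the $\Gamma_k$ dominates $\varepsilon\bar\nu$, where $\bar\nu=R^{-1}\sum_k\nu_{\omega_0}^{(k)}$. The density of $\bar\nu$ relative to $\nu_{\omega_0}^{\otimes R}$ is $\#\{k:z_k=1\}/(Rs_0)$. These two laws are therefore within total variation distance $(Rs_0)^{-1/2}$.

Under $\nu_{\omega_0}^{\otimes R}$, symmetry makes $SZ$ independent of $S$, so every classifier has error at least $1/2$. For every $n$, the average error over $P_1,\dots,P_R$ is thus at least
$$\varepsilon\{1/2-(Rs_0)^{-1/2}\}.$$
For at least one $P_k$, the upper limit of the error is this large. Let $R\to\infty$, and then let $\varepsilon\uparrow1/(128m^4T)$. This gives the lower bound.

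The remaining assertions follow from $\mathcal Q(0)\subset\mathcal Q(r)$ for every $r>0$, and from $T_m(1/r)^{1/m}\to(1+\sqrt{1-r^2})/r$. ∎
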